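\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\Yr}{Y^k_{reg}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Inexact alternating projections without tolerances\\ and the variance of the Lanczos approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact alternating projection method of Bellavia, Rebegoldi and Silei approximates a truncated singular value decomposition by the Lanczos process, which it stops according to two accuracy conditions. We show that both conditions can be dropped if the starting vector is redrawn at random at every outer iteration. It is enough to stop at the first approximation that is no worse than the current iterate. Almost surely, the iterates then tend to infinity or converge to a fixed point of the exact method, with the usual Kurdyka--\L{}ojasiewicz rates. The reason is a property of the Lanczos process itself: the expected excess squared error of its rank-$r$ approximation of an $n\times n$ matrix is at most $36r+12\sqrt n$ times the variance of that approximation. This holds at every step and without any assumption on the singular values. The order $r+\sqrt n$ is optimal.
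\end{abstract}

\section{Introduction}

We consider the feasibility problem
\begin{equation}\label{eq:problem}
\text{find } X\in\C\cap\C_r,\qquad \C_r=\{Y\in\R^{n_1\times n_2}:\ \operatorname{rank}Y\le r\},
\end{equation}
where $\C$ is a nonempty affine subspace and $1\le r<n:=\min\{n_1,n_2\}$. Matrix completion is the main example. The regularized alternating projection method (RAPM) of \cite{ABRS} applies to \eqref{eq:problem}, at the price of one truncated singular value decomposition (SVD) per iteration. Bellavia, Rebegoldi and Silei \cite{BRS} proposed an inexact variant, iRAPM, which approximates this SVD by Lanczos bidiagonalization. The approximation must achieve a fraction $\zeta>0$ of the best possible decrease, and it must also be close to the exact projection.

The constants in their analysis degenerate as $\zeta\to0$. In their experiments, however, $\zeta=10^{-9}$ gives about the same accuracy as exact projections. This suggests the question studied here: \emph{does the method still converge for $\zeta=0$?} For that value, the only remaining requirement is that the new point be no worse than the old one. A solver that returns its input meets this requirement, so a positive answer has to come from the Lanczos process.

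\subsection{Contribution of the paper}

We answer the question affirmatively when each Lanczos run starts from a fresh Gaussian vector. Throughout the paper,
\begin{equation}\label{eq:K}
K=9r+3\sqrt n .
\end{equation}

First, we study a single run. Let $W$ be the rank-$r$ Lanczos approximation of an arbitrary matrix $G$, obtained after a fixed number of steps or by any stopping rule based on the bidiagonal matrices. Theorem~\ref{thm:variance} states that
\begin{equation}\label{eq:intro}
\E\|G-W\|^2-\min_{Y\in\C_r}\|G-Y\|^2\ \le\ 4K\;\E\|W-\E W\|^2
\end{equation}
in the Frobenius norm. Thus the process cannot return nearly the same poor approximation for most starting vectors. The main step is Theorem~\ref{thm:saddle}, which bounds the probability that the process ever comes near a given wrong selection of singular triplets. Neither result involves a spectral gap.

Second, we apply this to \eqref{eq:problem}. The regularization turns any displacement of the iterate into a decrease of the objective function. By \eqref{eq:intro}, an accepted approximation is on average either accurate or far from the previous iterate, and in both cases the objective decreases. Without any tolerance, the method achieves in expectation the fraction $1/(4K(1+\mu))$ of the optimal decrease, where $\mu$ is the regularization parameter. We deduce almost sure convergence and rates (Theorems~\ref{thm:conv} and~\ref{thm:rate}).

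Finally, we show by examples that the order $r+\sqrt n$ is optimal, that the guaranteed fraction must vanish as the regularization is removed, and that convergence to stationary points can fail if one random starting vector is reused.

\subsection{Related works}

Convergence results for inexact nonconvex projection and proximal methods rely on a measure of the inner accuracy. This may be a bound on a subgradient \cite{ABS}, or a fraction of the optimal decrease, which was introduced for convex sets in \cite{BMR} and is used in \cite{BOPR,BRS}. The recent analysis of singular value thresholding with a Lanczos solver in \cite{BBPP} obtains convergence from summable errors. Yao et al.\ \cite{Yao} monitor a power method by sufficient decrease alone, and their complexity bound concerns the lengths of the steps. Section~\ref{sec:reuse} shows that strict sufficient decrease at every iteration does not by itself give a stationary limit. The methods in \cite{SU,OA} take a different route and replace the projection by steps along the tangent cone.

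A priori bounds for randomly started Lanczos go back to \cite{KW}. For rank-$r$ approximation from a single vector, the bounds in \cite{MMM,CEMMR} depend on the gaps between the leading singular values, or remove this dependence by perturbing the matrix. They say how many steps suffice, whereas \eqref{eq:intro} also applies when too few steps have been taken. Probabilistic a posteriori bounds for the extreme eigenvalues are given in \cite{DHV}, and upper bounds on the fluctuations of the Lanczos output in \cite{GK}. Epperly and Tropp \cite{ET} propose the variance of a randomized matrix approximation as a diagnostic, since a large variance signals an unreliable output. Inequality \eqref{eq:intro} is a converse for the Lanczos process. We are not aware of an earlier bound of this kind.

Several tools in our proofs are classical. The description of a Ritz space as a filtered Krylov space underlies implicit restarting \cite{Sorensen}. We use the determinantal measure of a subspace \cite{Lyons} and a variant of a lemma of Erd\H{o}s and Tur\'an on adjacent Lagrange polynomials \cite{ErdosTuran}. Sign symmetry has been used to compute expected spectral projectors, for instance in \cite{FWWZ}. The dyadic estimate of the length of the iterates is a discrete form of Zelenyak's lemma, see \cite{HJ}.

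\subsection{Outline}

Section~\ref{sec:prelim} recalls iRAPM and the Lanczos process. Section~\ref{sec:method} presents the method, states a one-step estimate and derives convergence from it. Section~\ref{sec:lanczos} proves \eqref{eq:intro} and the one-step estimate. Section~\ref{sec:examples} contains the examples. Three short proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

We fix the notation and describe the outer and inner iterations. Exact arithmetic is assumed.

\subsection{Notations and basic definitions}

Matrices carry the Frobenius norm $\|\cdot\|$ and inner product. The projection onto a closed set $A$ is $\proj_A$, and $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere. For a random matrix $W$ we put $\Var W=\E\|W-\E W\|^2$. Since $n\ge2$, the constant in \eqref{eq:K} satisfies $K>13$.

For a matrix $G$ of rank $N$ we fix, in a measurable way, a reduced SVD
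\[
G=\sum_{m=1}^N\sigma_mu_mv_m^T,\qquad \sigma_1\ge\dots\ge\sigma_N>0 .
\]
We write $s_m=\sigma_m^2$, with $s_m=0$ for $m>N$. For $I\subseteq\{1,\dots,N\}$ let $G_I=\sum_{m\in I}\sigma_mu_mv_m^T$. The truncated SVD $[G]_r\in\proj_{\C_r}(G)$ corresponds to $I=\{1,\dots,\min\{r,N\}\}$. The \emph{excess error} of a matrix $Y$ with respect to $G$ is
\[
\Ex(Y)=\|G-Y\|^2-\dist(G,\C_r)^2 .
\]

The objective function associated with \eqref{eq:problem} is
\[
L(X,Y)=\tfrac12\|X-Y\|^2+\iota_{\C}(X)+\iota_{\C_r}(Y).
\]
We denote its limiting subdifferential by $\partial L$ and set $\|\partial L(z)\|_-=\dist(0,\partial L(z))$. The function $L$ is semialgebraic and continuous on its closed domain. It therefore has the Kurdyka--\L{}ojasiewicz (KL) property \cite[Theorem 3.1]{BDL}: for every $z^*\in\C\times\C_r$ there are $\theta\in[0,1)$ and $c_0>0$ such that
\begin{equation}\label{eq:KL}
(L(z)-L(z^*))^{2\theta}\le c_0\|\partial L(z)\|_-^2
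\end{equation}
for all $z\in\C\times\C_r$ near $z^*$ with $L(z)>L(z^*)$. We call $\theta$ a KL exponent at $z^*$. Every number in $(\theta,1)$ is then a KL exponent too.

\subsection{Regularized alternating projections}

Let $\lambda,\mu>0$. Given $(X^k,Y^k)\in\C\times\C_r$, both RAPM and iRAPM compute
\begin{equation}\label{eq:Xstep}
X^{k+1}=\proj_\C\Big(\frac{X^k+\lambda Y^k}{1+\lambda}\Big),\qquad \Yr=\frac{Y^k+\mu X^{k+1}}{1+\mu}.
\end{equation}
Taking excess errors with respect to $G=\Yr$ and completing the square gives, for $Y\in\C_r$,
\begin{equation}\label{eq:Q}
Q^{k+1}(Y):=\frac{\|Y-Y^k\|^2}{2\mu}+L(X^{k+1},Y)-L(X^{k+1},Y^k)=\frac{1+\mu}{2\mu}\big(\Ex(Y)-\Ex(Y^k)\big).
\end{equation}
RAPM moves to a minimizer $\hat Y^{k+1}\in\proj_{\C_r}(\Yr)$. We call
\begin{equation}\label{eq:delta}
\delta_k=-Q^{k+1}(\hat Y^{k+1})=\frac{1+\mu}{2\mu}\,\Ex(Y^k)
\end{equation}
the \emph{optimal decrease}. For a tolerance $\zeta\in(0,1]$, iRAPM accepts $Y^{k+1}\in\C_r$ if
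\begin{equation}\label{eq:BRS}
Q^{k+1}(Y^{k+1})\le-\zeta\delta_k,\qquad
\zeta\|Y^{k+1}-\hat Y^{k+1}\|^2\le-(1-\zeta)\,Q^{k+1}(Y^{k+1}),
\end{equation}
see \cite[Section 3.1]{BRS}. For $\zeta=0$, both conditions reduce to $\Ex(Y^{k+1})\le\Ex(Y^k)$.

\subsection{The Lanczos method}\label{sec:lanczos-def}

Let $p\in\R^{n_1}$ be a standard Gaussian vector. The numbers $g_m=u_m^Tp$ are independent standard normal variables, and we discard the null event that one of them vanishes. After $\ell$ steps from $p$, Lanczos bidiagonalization \cite[Section 10.4]{GVL} provides an orthonormal basis $V_\ell$ of
\[
\mathcal K_\ell=\operatorname{span}\{(G^TG)^jG^Tp:\ 0\le j<\ell\}
\]
and a bidiagonal matrix $B_\ell$ with $B_\ell^TB_\ell=V_\ell^TG^TGV_\ell$. This is possible for $\ell\le d$, where $d$ is the number of distinct positive singular values of $G$. The eigenvalues $\tilde s_{1,\ell}>\dots>\tilde s_{\ell,\ell}>0$ of $B_\ell^TB_\ell$ are the \emph{Ritz values}. For $\ell\ge r$ we define
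\begin{equation}\label{eq:W}
W^\ell=\begin{cases}[GV_\ell V_\ell^T]_r&\text{if }\ell\le d,\\ [G]_r&\text{if }\ell>d.\end{cases}
\end{equation}
These are the approximations of \cite[Section 4.2]{BRS}. The second line says that the projection is computed exactly if the Krylov space is exhausted before an approximation is accepted. It matters only for repeated singular values, since otherwise $GV_dV_d^T=G$.

\begin{definition}
Let $\mathcal G$ be the $\sigma$-algebra generated by $|g_1|,\dots,|g_N|$ and $p-\sum_mg_mu_m$. A random integer $\tau\ge r$ is an \emph{admissible index} if it is $\mathcal G$-measurable.
\end{definition}

Changing the sign of $g_m$ amounts to reflecting both $u_m$ and $v_m$, which leaves $G$ unchanged. Hence the matrices $B_\ell$ are $\mathcal G$-measurable, and every stopping rule that depends on $p$ only through them is admissible. This includes a fixed number of steps, the usual residual tests, and the criteria of \cite{BRS}.

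\section{An alternating projection method without tolerances}\label{sec:method}

This section describes the method and proves its convergence. Only one property of the inner solver is used, namely Theorem~\ref{thm:step}.

\subsection{The proposed method}

\begin{algorithm}[h!]
\caption{iRAPM with $\zeta=0$}\label{alg}
Choose $(X^0,Y^0)\in\C\times\C_r$ and $\lambda,\mu>0$.

\textsc{For} $k=0,1,\dots$
\begin{enumerate}
\item Compute $X^{k+1}$ and $\Yr$ by \eqref{eq:Xstep}.
\item Draw a standard Gaussian vector $p^k$, independent of the past. Run the Lanczos process on $G=\Yr$ from $p^k$ until the first $\ell\ge r$ such that
\begin{equation}\label{eq:test}
\|\Yr-W^\ell\|\le\|\Yr-Y^k\| .
\end{equation}
\item Set $Y^{k+1}=W^\ell$.
\end{enumerate}
\end{algorithm}

The inner loop of Algorithm~\ref{alg} terminates by \eqref{eq:W}. For $\ell\le d$, the test \eqref{eq:test} reads
\[
\sum_{j=1}^r\tilde s_{j,\ell}\ \ge\ 2\langle \Yr,Y^k\rangle-\|Y^k\|^2 ,
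\]
so it defines an admissible index. Since \eqref{eq:BRS} implies \eqref{eq:test}, this index is never larger than that of iRAPM for the same data and starting vector.

Our proofs use only that the index is admissible and satisfies \eqref{eq:test}. They therefore also cover randomly started iRAPM, with constants independent of $\zeta$.

\subsection{Decrease produced by one iteration}

By \eqref{eq:Q}, an approximation $W$ satisfying \eqref{eq:test} yields
\begin{equation}\label{eq:decrease}
L(X^{k+1},Y^k)-L(X^{k+1},W)=\frac{(1+\mu)\big(\Ex(Y^k)-\Ex(W)\big)+\|W-Y^k\|^2}{2\mu}.
\end{equation}
The first term in the numerator may be negligible. The next theorem shows that the two terms are unlikely to be always negligible together.

\begin{theorem}\label{thm:step}
Let $G\in\R^{n_1\times n_2}$ and $Y\in\C_r$. Let $\tau$ be an admissible index such that $W=W^\tau$ satisfies $\Ex(W)\le\Ex(Y)$, and put $\Delta=\Ex(Y)-\Ex(W)+\|W-Y\|^2$. Then:
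\begin{itemize}
\item[(i)] $\E\Delta\ge\Ex(Y)/(4K)$;
\item[(ii)] $\PP\big(\Delta\ge\Ex(Y)/(22K)\big)\ge1/4$;
\item[(iii)] if $s_r>s_{r+1}$, then $\E\Delta\ge\big(1-\Ex(Y)/(s_r-s_{r+1})\big)\,\Ex(Y)$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof-step}.
\end{proof}

Write $z^k=(X^k,Y^k)$ and $D_k=L(z^k)-L(z^{k+1})$, and let $\mathcal F_k$ be the $\sigma$-algebra generated by $p^0,\dots,p^{k-1}$. We call iteration $k$ \emph{successful} if $\delta_k\le22K(1+\mu)D_k$.

\begin{lemma}\label{lem:prop}
There are $c_1,c_2>0$, depending only on $\lambda,\mu,K$, such that the following hold for all $k$.
\begin{itemize}
\item[(i)] $\|z^{k+1}-z^k\|^2\le c_1D_k$.
\item[(ii)] Given $\mathcal F_k$, iteration $k$ is successful with probability at least $1/4$. Moreover,
\begin{equation}\label{eq:zeta}
\E[D_k\mid\mathcal F_k]\ge\zeta_*\delta_k,\qquad\zeta_*=\frac1{4K(1+\mu)}.
\end{equation}
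\item[(iii)] If iteration $k$ is successful, there is $\bar z^k\in\C\times\C_r$ with
\[
\|\bar z^k-z^k\|^2+\|\partial L(\bar z^k)\|_-^2\le c_2D_k,\qquad 0\le L(z^k)-L(\bar z^k)\le c_2D_k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\begin{remark}
The first condition in \eqref{eq:BRS} guarantees $D_k\ge\zeta\delta_k$. The experiments in \cite{BRS} use $n=512$, $r=30$ and $\mu=16$, for which $\zeta_*>4\cdot10^{-5}$. This exceeds three of the four tolerances tested there, namely $10^{-9}$, $10^{-7}$ and $10^{-5}$. By Theorem~\ref{thm:step}(iii), the fraction in \eqref{eq:zeta} improves to $(1-o(1))/(1+\mu)$ when $\delta_k\to0$ and the gap $s_r-s_{r+1}$ of $\Yr$ stays bounded away from zero.
\end{remark}

\subsection{Convergence analysis}

Summing \eqref{eq:zeta} gives the complexity bound
\[
\sum_{k\ge0}\E\,\delta_k\le4K(1+\mu)L(z^0).
\]
Convergence of the iterates needs more care, because they also move at unsuccessful iterations, where no subgradient bound is available. For $M\in\mathbb N$, we call an index $k$ \emph{$M$-regular} if, for every $m\ge0$, at least $m/8-M$ of the iterations $k,\dots,k+m-1$ are successful.

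\begin{lemma}\label{lem:regular}
Almost surely, either $\|z^k\|\to\infty$, or there are $M\in\mathbb N$ and a bounded subsequence of $\{z^k\}$ whose indices are all $M$-regular.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\{z^k\}$ be generated by Algorithm~\ref{alg}. Almost surely, either $\|z^k\|\to\infty$, or $\sum_k\|z^{k+1}-z^k\|<\infty$ and the limit $(X^*,Y^*)$ satisfies
\begin{equation}\label{eq:fixed}
X^*=\proj_\C(Y^*),\qquad Y^*\in\proj_{\C_r}\Big(\frac{Y^*+\mu X^*}{1+\mu}\Big).
\end{equation}
In particular, the limit is a fixed point of exact RAPM and a stationary point of $L$.
\end{theorem}

\begin{proof}
Fix a realization for which the second alternative of Lemma~\ref{lem:regular} holds, and let $z^*=(X^*,Y^*)$ be a limit point of the $M$-regular subsequence. Then $e_k=L(z^k)-L(z^*)$ decreases to $0$, and $D_k\to0$. If some $e_k$ vanishes, the sequence is eventually constant by Lemma~\ref{lem:prop}(i). To prove finite length, we may thus assume that $e_k>0$ for all $k$.

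Let $\theta\in[\frac12,1)$ be a KL exponent at $z^*$. We claim that there are $\rho>0$, $\kappa\in(0,1)$ and $k_0$, with $e_{k_0}\le1$, such that
\begin{equation}\label{eq:rec}
e_k-e_{k+1}\ge\kappa e_k^{2\theta}\quad\text{whenever $k\ge k_0$ is successful and }\|z^k-z^*\|\le\rho .
\end{equation}
This is clear if $c_2D_k\ge e_k/2$. Otherwise Lemma~\ref{lem:prop}(iii) gives $L(\bar z^k)-L(z^*)\ge e_k/2$. For small $\rho$ and large $k_0$, inequality \eqref{eq:KL} applies at $\bar z^k$ and yields $(e_k/2)^{2\theta}\le c_0c_2D_k$. This proves the claim.

Now take $\theta>\frac12$ and put $\alpha=2\theta-1\in(0,1)$. By convexity of $x\mapsto x^{-\alpha}$, the inequality in \eqref{eq:rec} implies $e_{k+1}^{-\alpha}\ge e_k^{-\alpha}+\alpha\kappa$. Let $k\ge k_0$ be $M$-regular, and suppose that $z^k,\dots,z^{k+T-1}$ lie within distance $\rho$ of $z^*$. For $m\le T$ we obtain $e_{k+m}^{-\alpha}\ge\max\{1,\alpha\kappa(m/8-M)\}$, and hence
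\begin{equation}\label{eq:values}
e_{k+m}\le C(m+1)^{-1/\alpha},
\end{equation}
with $C$ independent of $k$, $m$ and $T$. Split the range $0\le m<T$ into the blocks $2^j-1\le m<2^{j+1}-1$. On each block, apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:prop}(i). This gives
\[
\sum_{m<T}\|z^{k+m+1}-z^{k+m}\|\le\Phi(e_k),\qquad
\Phi(e)=\sum_{j\ge0}\Big(c_12^j\min\{e,\,C2^{-j/\alpha}\}\Big)^{1/2}.
\]
Since $1/\alpha>1$, dominated convergence shows that $\Phi(e)\to0$ as $e\to0$. Choose an $M$-regular $k\ge k_0$ with $\|z^k-z^*\|+\Phi(e_k)\le\rho$. By induction on $T$, all later iterates stay within distance $\rho$ of $z^*$, and their total length is at most $\Phi(e_k)$. Therefore $z^k\to z^*$.

There are infinitely many successful iterations, and $\delta_k\to0$ along them. By \eqref{eq:delta} and the continuity of $\dist(\cdot,\C_r)$, this gives the second relation in \eqref{eq:fixed}. The first follows by passing to the limit in \eqref{eq:Xstep}, because $\proj_\C$ is affine. Finally, \eqref{eq:fixed} implies $Y^*-X^*\in\partial\iota_\C(X^*)$ and $X^*-Y^*\in\partial\iota_{\C_r}(Y^*)$, that is, $0\in\partial L(z^*)$.
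\end{proof}

The rates have the same form as those of exact RAPM \cite{ABRS}.

\begin{theorem}\label{thm:rate}
Almost surely, if $z^k\to z^*$ and $\theta$ is a KL exponent of $L$ at $z^*$, then:
\begin{itemize}
\item[(i)] for $\theta\le\frac12$, we have $\|z^k-z^*\|=O(q^k)$ for some $q\in(0,1)$;
\item[(ii)] for $\theta>\frac12$, we have $\|z^k-z^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. In case (i) we may take $\theta=\frac12$. For a large $M$-regular $k$, \eqref{eq:rec} gives $e_{k+m}\le(1-\kappa)^{m/8-M}$. Since $\|z^{j+1}-z^j\|\le(c_1e_j)^{1/2}$, the claim follows.

In case (ii), \eqref{eq:values} gives $e_k=O(k^{-1/\alpha})$. Using the blocks $[2^jk,2^{j+1}k)$ we find
\[
\|z^k-z^*\|\le\sum_{j\ge0}\big(c_12^jk\,e_{2^jk}\big)^{1/2}=O\big(k^{(1-1/\alpha)/2}\big),
\]
and $(1-1/\alpha)/2=-(1-\theta)/(2\theta-1)$.
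\end{proof}

\section{Error and variance of the Lanczos approximation}\label{sec:lanczos}

In this section $G$ is fixed. If $N\le r$, then $W^\ell=G$ for all $\ell\ge r$, and Theorems~\ref{thm:step}, \ref{thm:saddle} and~\ref{thm:variance} are trivial. We therefore assume $N>r$.

\subsection{A determinantal representation}

By \eqref{eq:W}, the matrix $W^\ell$ is obtained from $G$ by projecting its rows onto an $r$-dimensional subspace of its row space. For $\ell\le d$, this subspace is spanned by the $r$ leading Ritz vectors. Let $\Pi\in\R^{N\times N}$ be the orthogonal projector onto it in the basis $v_1,\dots,v_N$, and let $a_m=\Pi_{mm}$. We omit the index $\ell$ from these quantities. Then
\[
W^\ell=\sum_{m,m'}\sigma_m\Pi_{mm'}u_mv_{m'}^T,\qquad\sum_{m'}\Pi_{mm'}^2=a_m\in[0,1],\qquad\sum_ma_m=r .
\]
Consequently, for every $I\subseteq\{1,\dots,N\}$,
\begin{align}
\Ex(W^\ell)&=\sum_{m\le r}s_m-\sum_ms_ma_m,\qquad \Ex(G_I)=\sum_{m\le r}s_m-\sum_{m\in I}s_m,\label{eq:excess}\\
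\|W^\ell-G_I\|^2&=\sum_{m\in I}s_m(1-a_m)+\sum_{m\notin I}s_ma_m.\label{eq:dist}
\end{align}
Comparing these identities gives
\begin{equation}\label{eq:compare}
\Ex(W^\ell)\le\Ex(G_I)+\|W^\ell-G_I\|^2 .
\end{equation}

\begin{lemma}\label{lem:det}
Fix $p$ and $r\le\ell\le d$, and let $\psi(x)=\prod_{j=r+1}^{\ell}(x-\tilde s_{j,\ell})$. Let $\nu$ be the probability measure on the $r$-element subsets $S$ of $\{1,\dots,N\}$ with
\begin{equation}\label{eq:nu}
\nu(S)\ \propto\ \prod_{m\in S}s_mg_m^2\,\psi(s_m)^2\prod_{m,m'\in S,\ m<m'}(s_m-s_{m'})^2 .
\end{equation}
Then $\nu\{S:m\in S\}=a_m$ for every $m$. In particular,
\begin{equation}\label{eq:mean}
\|W^\ell-G_I\|^2=\sum_S\nu(S)\sum_{m\in S\triangle I}s_m ,
\end{equation}
where $\triangle$ denotes the symmetric difference.
\end{lemma}

\begin{proof}
The $j$-th Ritz vector is a multiple of $\prod_{j'\ne j}(G^TG-\tilde s_{j',\ell})\,G^Tp$. The first $r$ Ritz vectors thus span the space of all $\psi(G^TG)f(G^TG)G^Tp$, where $f$ is a polynomial of degree less than $r$. Hence $\Pi=H(H^TH)^{-1}H^T$, where $H\in\R^{N\times r}$ has entries $\sigma_mg_m\psi(s_m)s_m^{j-1}$.

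Let $H_S$ consist of the rows of $H$ indexed by $S$. By Vandermonde's formula, the right-hand side of \eqref{eq:nu} is $(\det H_S)^2$. By the Cauchy--Binet formula, these numbers sum to $\det(H^TH)$. If $h_m^T$ is the $m$-th row of $H$, the same formula gives
\[
\nu\{S:m\notin S\}=\frac{\det(H^TH-h_mh_m^T)}{\det(H^TH)}=1-a_m .
\]
Now \eqref{eq:mean} follows from \eqref{eq:dist}.
\end{proof}

\subsection{Distance from a wrong selection of singular triplets}

We will show that $\nu$ is unlikely to concentrate near a set that omits a large singular value. To do so, we exchange the omitted index with one of its two neighbours in $S$. The next lemma says that the two exchanges cannot both reduce the weight by much. It extends the Erd\H{o}s--Tur\'an inequality \cite{ErdosTuran}, by which two adjacent Lagrange polynomials sum to at least one between their nodes.

\begin{lemma}\label{lem:three}
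Let $x_-\le x$, and let $F(\xi)=\prod_l|\xi-w_l|$ be a finite product with real $w_l\notin\{x_-,x\}$. Put
\[
y_l=\frac{x_--w_l}{x-w_l},\qquad\gamma=\prod_l|y_l|e^{1-y_l}.
\]
\begin{itemize}
\item[(i)] If all $w_l<x$, then $\gamma F(x)/F(x_-)\ge1$.
\item[(ii)] If $x=tx_++(1-t)x_-$ with $x_+>x_-$ and $t\in[0,1]$, and no $w_l$ lies in $[x,x_+]$, then
\[
t\,\frac{F(x)}{F(x_+)}+\gamma(1-t)\,\frac{F(x)}{F(x_-)}\ge1 .
\]
\item[(iii)] The factor $|y|e^{1-y}$ is at most $1$ for $y\ge-\frac14$, and at most $\frac12$ for $0\le y\le\frac19$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\begin{theorem}\label{thm:saddle}
Let $I\subseteq\{1,\dots,N\}$ satisfy $\Ex(G_I)>0$. Put $h=\Ex(G_I)/K$ and $\eta_I=\min_{\ell\ge r}\|W^\ell-G_I\|^2$. Then
\[
\E\,\eta_I\ge\frac{18}{11\pi}\,h,\qquad\PP(\eta_I\le\varepsilon h)\le\sqrt{\varepsilon/3}\quad\text{for }0<\varepsilon\le\tfrac12 .
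\]
\end{theorem}

\begin{proof}
Let $i$ be the smallest index outside $I$. Since $\Ex(G_I)>0$, we have $i\le r$. Put $b=r-i+1$. If $|I|\ge r$, let $s_*=s_m$, where $m$ is the $r$-th smallest element of $I$; otherwise let $s_*=0$. By \eqref{eq:excess}, $Kh\le b(s_i-s_*)$. In view of \eqref{eq:K}, this gives
\begin{equation}\label{eq:scales}
s_i-s_*\ge9h,\qquad bs_i\ge3\sqrt n\,h .
\end{equation}
We distinguish two cases, which do not depend on $p$. When $i=1$, all terms with index $i-1$ are to be omitted below.
\begin{itemize}
\item[(a)] Some $m\in I$ with $m>i$ has $s_m\ge h$. Let $j_0$ be the smallest such index, and set
\[
Z=\frac h{s_i}\big(g_{i-1}^2+g_{j_0}^2\big).
\]
\item[(b)] There is no such index. Set
\[
Z=\frac h{s_i}\Big(g_{i-1}^2+\frac h{b^2s_i}\sum_{m>i}g_m^2\Big).
\]
\end{itemize}
In both cases $Z$ is independent of $g_i$, and $\E Z\le2/9$ by \eqref{eq:scales}. We will prove that
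\begin{equation}\label{eq:key}
\eta:=\|W^\ell-G_I\|^2\ \ge\ h\,\frac{g_i^2}{g_i^2+Z}\qquad\text{for every }\ell\ge r .
\end{equation}
Fix $p$ and $\ell$. We may assume that $\eta<h$. Then $\ell\le d$, since otherwise $a_i=1$ and $\eta\ge s_i$.

\emph{Step 1: the zeros of $\psi$.} Choose a unit vector $x$ in the range of $\Pi$ that vanishes at the first $\min\{|I|,r-1\}$ indices of $I$. Since $x_m^2\le a_m$, we obtain from \eqref{eq:dist}
\[
\tilde s_{r,\ell}\le\sum_ms_mx_m^2\le s_*+\sum_{m\notin I}s_ma_m<s_*+h .
\]
So all zeros of $\psi$ are smaller than $s_*+h$.

\emph{Step 2: typical sets.} Let $\mathcal S$ be the family of sets $S$ with $\nu(S)>0$ such that $s_m<h$ for all $m\in S\triangle I$. By \eqref{eq:mean} and Markov's inequality,
\begin{equation}\label{eq:typical}
\nu(\mathcal S)\ge1-\eta/h .
\end{equation}
Every $S\in\mathcal S$ contains $1,\dots,i-1$, omits $i$, and has $b$ elements larger than $i$. Let $j=j(S)$ be the smallest of these.

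In case (a) we have $j=j_0$. This is the $i$-th element of $I$, so $s_j\ge s_*$. In case (b) we have $s_j<h$ and $s_*<h$. In both cases, $s_j>s_*-h$.

\emph{Step 3: exchanging one index.} For $S\in\mathcal S$, let $S^+$ and $S^-$ be obtained from $S$ by replacing $i-1$ and $j$, respectively, with $i$. We apply Lemma~\ref{lem:three} with $x_-=s_j$, $x=s_i$, $x_+=s_{i-1}$ and
\[
F(\xi)=|\psi(\xi)|\prod_{m\in S\setminus\{i-1,j\}}|\xi-s_m| .
\]
Since $\nu(S)>0$, the numbers $s_m$, $m\in S$, are distinct and are not zeros of $\psi$. Together with Step 1 and \eqref{eq:scales}, this verifies the hypotheses of part (ii) of the lemma if $i>1$, and of part (i) if $i=1$.

We now bound $\gamma$ by part (iii). A zero $w$ of $\psi$ satisfies $s_i-w>8h$ and $s_j-w>-2h$, so it has $y>-\frac14$. A zero $w=s_m$ lies outside $[s_j,s_i]$, so it has $y>0$. Hence $\gamma\le1$. In case (b), the $b-1$ zeros $s_m$ with $m>j$ have $y\le s_j/s_i\le\frac19$, and therefore $\gamma\le2^{1-b}\le1/b$.

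For $i>1$ and $t=(s_i-s_j)/(s_{i-1}-s_j)$, formula \eqref{eq:nu} gives
\[
\sqrt{\frac{\nu(S^+)}{\nu(S)}}=\frac{\sigma_i|g_i|}{\sigma_{i-1}|g_{i-1}|}\,\frac{t\,F(s_i)}{F(s_{i-1})},\qquad
\sqrt{\frac{\nu(S^-)}{\nu(S)}}=\frac{\sigma_i|g_i|}{\sigma_j|g_j|}\,\frac{(1-t)F(s_i)}{F(s_j)} .
\]
For $i=1$, the second identity holds with $t=0$. Lemma~\ref{lem:three} thus yields
\begin{equation}\label{eq:exchange}
\sigma_i|g_i|\sqrt{\nu(S)}\le\sigma_{i-1}|g_{i-1}|\sqrt{\nu(S^+)}+\gamma\,\sigma_j|g_j|\sqrt{\nu(S^-)} .
\end{equation}

\emph{Step 4: summation.} The map $S\mapsto S^+$ is injective and $i-1\notin S^+$, so $\sum_{S\in\mathcal S}\nu(S^+)\le1-a_{i-1}$. The map $S\mapsto S^-$ is injective on the sets with a given value $j(S)=m$, and its values contain $i$ and omit $m$. Hence
\[
\sum_{S\in\mathcal S:\ j(S)=m}\nu(S^-)\le\min\{a_i,\,1-a_m\}.
\]
Take Euclidean norms over $S\in\mathcal S$ in \eqref{eq:exchange}. The triangle inequality gives
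\[
\sigma_i|g_i|\sqrt{\nu(\mathcal S)}\le|g_{i-1}|\sqrt{s_{i-1}(1-a_{i-1})}+
\begin{cases}
|g_{j_0}|\sqrt{s_{j_0}(1-a_{j_0})}&\text{in case (a)},\\[1mm]
\big(\frac h{b^2s_i}\sum_{m>i}g_m^2\big)^{1/2}\sqrt{s_ia_i}&\text{in case (b)}.
\end{cases}
\]
The quantities $s_{i-1}(1-a_{i-1})$, $s_{j_0}(1-a_{j_0})$ and $s_ia_i$ are distinct terms of \eqref{eq:dist}. By the Cauchy--Schwarz inequality and the definition of $Z$, we obtain $g_i^2\,\nu(\mathcal S)\le Z\eta/h$. Combined with \eqref{eq:typical}, this is \eqref{eq:key}.

\emph{Step 5: averaging over $p$.} Again by the Cauchy--Schwarz inequality,
\[
\E\frac{g_i^2}{g_i^2+Z}\ge\frac{(\E|g_i|)^2}{\E(g_i^2+Z)}\ge\frac{2/\pi}{11/9}=\frac{18}{11\pi}.
\]
If $\eta_I\le\varepsilon h$ with $\varepsilon\le\frac12$, then \eqref{eq:key} gives $g_i^2\le2\varepsilon Z$. By independence, this event has probability at most $\sqrt{2/\pi}\;\E\sqrt{2\varepsilon Z}\le\sqrt{8\varepsilon/(9\pi)}\le\sqrt{\varepsilon/3}$.
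\end{proof}

\subsection{The variance inequality}

Let $\tau$ be admissible and $W=W^\tau$. Given $\mathcal G$, the index $\tau$ and the Ritz values are fixed, while the vector $\epsilon\in\{\pm1\}^N$ of the signs of the $g_m$ is uniformly distributed. The formula for $H$ in the proof of Lemma~\ref{lem:det} shows that
\begin{equation}\label{eq:signs}
W=W(\epsilon)=\sum_{m,m'}\epsilon_m\epsilon_{m'}\,\sigma_m\Pi^0_{mm'}\,u_mv_{m'}^T ,
\end{equation}
where $\Pi^0$ is a $\mathcal G$-measurable projector. This also holds when $\tau>d$, since $\Pi$ is then diagonal. In particular, the numbers $a_m$ and $\Ex(W)$ are $\mathcal G$-measurable.

\begin{theorem}\label{thm:variance}
For every matrix $G$ and every admissible index $\tau$,
\[
\E\,\Ex(W^\tau)\le4K\Var W^\tau=(36r+12\sqrt n)\Var W^\tau .
\]
\end{theorem}

\begin{proof}
Put $\bar a_m=\E a_m$. By \eqref{eq:signs}, $\E W=\sum_m\sigma_m\bar a_mu_mv_m^T$. Since $\|W\|^2=\sum_ms_ma_m$, we obtain
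\begin{equation}\label{eq:var}
\Var W=\sum_ms_m\bar a_m(1-\bar a_m).
\end{equation}
Let $I=\{m:\bar a_m>\frac12\}$. By \eqref{eq:dist},
\[
v:=\E\|W-G_I\|^2=\sum_ms_m\min\{\bar a_m,1-\bar a_m\}\le2\Var W .
\]
We have $\Ex(G_I)\le\frac{11\pi}{18}Kv$. This is trivial if $\Ex(G_I)\le0$, and follows from Theorem~\ref{thm:saddle} otherwise. By \eqref{eq:compare} and $K>13$,
\[
\E\,\Ex(W)\le\Ex(G_I)+v\le\Big(\frac{11\pi}9K+2\Big)\Var W\le4K\Var W .\qedhere
\]
\end{proof}

\begin{remark}
If $W'$ comes from an independent second run, then $\E\|W-W'\|^2=2\Var W$. The computable quantity $2K\|W-W'\|^2$ is therefore, in expectation, an upper bound for the excess error.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:step}}\label{sec:proof-step}

\emph{Item (i).} Since $\E\|W-Y\|^2\ge\Var W$, Theorem~\ref{thm:variance} gives
\[
\E\Delta\ge\Ex(Y)-\Big(1-\frac1{4K}\Big)\E\,\Ex(W)\ge\frac{\Ex(Y)}{4K}.
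\]

\emph{Item (ii).} Put $\beta=\Ex(Y)/(22K)$; we may assume that $\beta>0$. Let $\mathcal B$ be the event that $\PP(\Delta<\beta\mid\mathcal G)>\frac12$. Then $\PP(\Delta\ge\beta)\ge\frac12(1-\PP(\mathcal B))$, so it suffices to show that $\PP(\mathcal B)\le\frac12$.

On $\mathcal B$ we have $\Ex(W)\ge\Ex(Y)-\beta$, and more than half of the sign vectors satisfy $\|W(\epsilon)-Y\|^2\le\beta$. For any sign vector $\epsilon'$, there is thus an $\epsilon$ such that both $\epsilon$ and the entrywise product $\epsilon\epsilon'$ have this property. By \eqref{eq:signs},
\[
\|W(\epsilon')-W(1,\dots,1)\|^2=\|W(\epsilon\epsilon')-W(\epsilon)\|^2\le4\beta .
\]
The average of the left-hand side over $\epsilon'$ is $2\sum_ms_ma_m(1-a_m)$. Put $\hat a_m=u_m^TYv_m/\sigma_m$. Using also Bessel's inequality for the matrices $u_mv_m^T$, we find that on $\mathcal B$
\begin{equation}\label{eq:two}
\sum_ms_ma_m(1-a_m)\le2\beta,\qquad\sum_ms_m(a_m-\hat a_m)^2\le\beta .
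\end{equation}

Consider the deterministic set $I=\{m:\hat a_m>\frac12\}$. Let $x_m=1-a_m$ for $m\in I$, and $x_m=a_m$ otherwise. Then $(x_m-\frac12)_+\le|a_m-\hat a_m|$. Every $x\in[0,1]$ satisfies $x\le3x(1-x)+4(x-\frac12)_+^2$. Hence \eqref{eq:dist} and \eqref{eq:two} give $\|W-G_I\|^2\le10\beta$ on $\mathcal B$.

If $\PP(\mathcal B)>0$, then \eqref{eq:compare} yields $\Ex(G_I)\ge\Ex(Y)-11\beta\ge20K\beta$. Thus $\eta_I\le\Ex(G_I)/(2K)$ on $\mathcal B$, and Theorem~\ref{thm:saddle} gives $\PP(\mathcal B)\le6^{-1/2}<\frac12$.

\emph{Item (iii).} Put $c=1-\Ex(Y)/(s_r-s_{r+1})$; we may assume that $c>0$. By \eqref{eq:excess} and $\sum_ma_m=r$,
\[
(s_r-s_{r+1})\sum_{m\le r}(1-a_m)\le\Ex(W)\le\Ex(Y).
\]
So $a_m\ge c$ for all $m\le r$. Then \eqref{eq:var} gives $\Var W\ge c\sum_{m\le r}s_m(1-\bar a_m)\ge c\,\E\,\Ex(W)$, and we conclude as in item (i). \qed

\section{Illustrative examples}\label{sec:examples}

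We now show that the estimates have the right order and that fresh starting vectors are needed. Any pair $(G,Y)$ with $Y\in\C_r$ occurs in the first iteration of a fully observed completion problem: take $Y^0=Y$ and $\C=\{X^0\}$ with $X^0=Y+(1+1/\mu)(G-Y)$. By \eqref{eq:delta} and \eqref{eq:decrease}, we then have
\begin{equation}\label{eq:ratio}
\frac{D_0}{\delta_0}=\frac{\Ex(Y)-\Ex(Y^1)+\|Y^1-Y\|^2/(1+\mu)}{\Ex(Y)} .
\end{equation}

\subsection{Optimality of the order $r+\sqrt n$}

\begin{theorem}\label{thm:sharp}
Let $K_{\rm opt}$ be the smallest constant that can replace $4K$ in Theorem~\ref{thm:variance}, and let $\zeta_{\rm opt}$ be the largest constant that can replace $\zeta_*$ in \eqref{eq:zeta}.
\begin{itemize}
\item[(i)] If $r\ge2$ and $n\ge2r-1$, then $K_{\rm opt}\ge r$ and $\zeta_{\rm opt}\le2/(r(1+\mu))$.
\item[(ii)] If $n\ge r+4$, then $K_{\rm opt}\ge\frac12\sqrt{n-r-2}-1$ and $\zeta_{\rm opt}\le4/\sqrt{n-r-2}$.
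\end{itemize}
Hence, for $r\ge2$, $n\ge2r+2$ and fixed $\mu$, both $K_{\rm opt}$ and $1/\zeta_{\rm opt}$ have order $r+\sqrt n$.
\end{theorem}

\begin{proof}
We take $G$ diagonal of order $n$, padded with zeros if $n_1\ne n_2$.

(i) Let $N=2r-1$ and $s_1=\dots=s_r=1$, and let $s_{r+1},\dots,s_N$ be distinct with sum $\varepsilon<1$. Then $d=r$ and $W^r=xx^T+G_{\{r+1,\dots,N\}}$, where $x$ is uniform on the unit sphere of the first $r$ coordinates. Thus $\Ex(W^r)=r-1-\varepsilon$ and $\Var W^r=1-1/r$.

For $Y=G_{\{1\}}$ we have $\Ex(Y)=r-1$, so $W^r$ is accepted. Moreover, $\E\|W^r-Y\|^2=2(1-1/r)+\varepsilon$. Both claims follow from these values and \eqref{eq:ratio} as $\varepsilon\to0$.

(ii) Let $\varepsilon=(n-r-2)^{-1/2}$ and $R\ge2$. Take $s_m=(r-m)R$ for $m<r$, $s_r=1$, and $s_m=\varepsilon$ for $r<m\le n$. Put $Y=G_{\{1,\dots,r-1\}}$, so that $\Ex(Y)=1$, and let $\chi=\sum_{m>r}g_m^2$.

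For $\ell=r$ we have $\psi=1$, and a set with $\nu(S)>0$ misses exactly one of the values $s_1,\dots,s_{r+1}$. By \eqref{eq:nu}, the $\nu$-probability $\omega_m$ of missing the value $s_m$ is proportional to
\[
\frac1{w_m}\prod_{m'\le r+1,\ m'\ne m}(s_m-s_{m'})^{-2},\qquad\text{where } w_m=s_mg_m^2\ (m\le r),\quad w_{r+1}=\varepsilon\chi .
\]
Let $R\to\infty$. For $m<r$ we have $\omega_m\le\min\{1,\omega_m/\omega_r\}\le\min\{1,CR^{-3}g_r^2/g_m^2\}$, with $C$ independent of $R$. Since $g_r/g_m$ has the Cauchy distribution, $\E\,\omega_m=O(R^{-3/2})$. So $s_m\omega_m\to0$, both almost surely and in expectation. Furthermore, $1-\omega_r\to g_r^2/(g_r^2+\varepsilon\chi)$. By \eqref{eq:excess} and \eqref{eq:dist},
\begin{align*}
\|W^r-Y\|^2&=(1-\omega_r)+\varepsilon(1-\omega_{r+1})+\textstyle\sum_{m<r}s_m\omega_m,\\
\Ex(Y)-\Ex(W^r)&=(1-\omega_r)+\varepsilon(1-\omega_{r+1})-\textstyle\sum_{m<r}s_m\omega_m .
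\end{align*}
As $\E\chi^{-1}=\varepsilon^2$, we obtain $\E\|W^r-Y\|^2\le2\varepsilon+o(1)$. Therefore $\Var W^r\le2\varepsilon+o(1)$ and $\E\,\Ex(W^r)\ge1-2\varepsilon-o(1)$, which gives the bound on $K_{\rm opt}$.

The second identity shows that $W^r$ is accepted with probability tending to one. Otherwise $Y^1=[G]_r$, and the ratio \eqref{eq:ratio} is at most $2$. Hence $\E D_0/\delta_0\le4\varepsilon+o(1)$.
\end{proof}

Item (i) also shows that $\zeta_{\rm opt}\to0$ as $\mu\to\infty$. The regularization is thus necessary for an estimate of the form \eqref{eq:zeta}.

\subsection{Reusing the starting vector}\label{sec:reuse}

Let $r=1$, $X=\operatorname{diag}(2,1)$, $\C=\{X\}$ and $Y^0=0$. Run Algorithm~\ref{alg} with the same vector $p$ at every iteration, and assume that both entries of $p$ are nonzero. Put $v=X^Tp/\|X^Tp\|$.

Suppose that $Y^k=t_kXvv^T$ with $0\le t_k<1$. Then $(\Yr)^Tp$ is a positive multiple of $v$, so
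\[
W^1=\Yr vv^T=t_{k+1}Xvv^T,\qquad t_{k+1}=\frac{t_k+\mu}{1+\mu}.
\]
This matrix is accepted, because $\Ex(Y^k)-\Ex(W^1)=\|W^1-Y^k\|^2>0$. Hence $Y^k\to Y^*=Xvv^T$.

Stationarity of the rank-one limit would require $(Y^*)^T(X-Y^*)=0$. This means that $v$ is an eigenvector of $X^TX$, which it is not. So if the Gaussian vector is drawn only once, the method converges almost surely to a nonstationary point, although every iteration gives a strict sufficient decrease.

\section{Conclusions and perspectives}

For affine rank minimization, the accuracy conditions of iRAPM can be replaced by a comparison with the previous iterate, provided that each Lanczos run starts from a new random vector. Convergence and the KL rates are preserved almost surely. The underlying fact is that the variance of the Lanczos approximation controls its excess error, uniformly over all matrices and with a constant of optimal order.

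Our results concern exact arithmetic and count outer iterations. They do not give a new bound on the number of Lanczos steps needed to satisfy \eqref{eq:test}. It also remains open whether Theorem~\ref{thm:variance} extends to block Lanczos methods, for which the Vandermonde structure in Lemma~\ref{lem:det} is not available.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:prop}}\label{app:prop}

\emph{Item (i).} The matrix $X^{k+1}$ minimizes $L(\cdot,Y^k)+\|\cdot-X^k\|^2/(2\lambda)$. Hence
\[
L(z^k)-L(X^{k+1},Y^k)\ge\frac{\|X^{k+1}-X^k\|^2}{2\lambda}.
\]
Adding \eqref{eq:decrease} gives the claim with $c_1=2\max\{\lambda,\mu\}$.

\emph{Item (ii).} Given $\mathcal F_k$, the matrices $G=\Yr$ and $Y=Y^k$ are fixed and $p^k$ is standard Gaussian. By \eqref{eq:decrease}, $D_k\ge\Delta/(2\mu)$. Both claims follow from Theorem~\ref{thm:step} and \eqref{eq:delta}.

\emph{Item (iii).} Let $\bar Y$ minimize $L(X^{k+1},\cdot)+\|\cdot-Y^k\|^2/\mu$; this is an exact step with parameter $\mu/2$. Put $\bar z^k=(X^{k+1},\bar Y)$ and $u=L(X^{k+1},Y^k)-L(\bar z^k)$. Comparison with $Y^k$ gives $u\ge\|\bar Y-Y^k\|^2/\mu$. Therefore
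\[
\delta_k\ge-Q^{k+1}(\bar Y)=u-\frac{\|\bar Y-Y^k\|^2}{2\mu}\ge\frac u2 .
\]
At a successful iteration, $u$ and $\|\bar Y-Y^k\|^2$ are thus bounded by constant multiples of $D_k$. Also, $0\le L(z^k)-L(\bar z^k)\le D_k+u$. Finally, the optimality conditions for $X^{k+1}$ and $\bar Y$ give
\[
\Big(Y^k-\bar Y-\frac{X^{k+1}-X^k}\lambda,\ \frac{2(Y^k-\bar Y)}\mu\Big)\in\partial L(\bar z^k).
\]
Together with item (i), these estimates prove the claim. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Condition on $\mathcal F_k$. By Lemma~\ref{lem:prop}(ii) and the Azuma--Hoeffding inequality, the probability of fewer than $m/8$ successes among the iterations $k,\dots,k+m-1$ is at most $e^{-m/32}$. Hence $k$ fails to be $M$-regular with conditional probability at most $\varepsilon_M=\sum_{m>8M}e^{-m/32}$.

Fix $R\in\mathbb N$, and let $T_j$ be the first $k\ge j$ with $\|z^k\|\le R$. This is a stopping time. So the event $A_j$ that $T_j$ is finite and not $M$-regular has probability at most $\varepsilon_M$.

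Consider the event that $\|z^k\|\le R$ for infinitely many $k$ and that, for every $M$, only finitely many of these indices are $M$-regular. For each $M$ it is contained in $\liminf_jA_j$. By Fatou's lemma, its probability is at most $\inf_M\varepsilon_M=0$. A union over $R$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:three}

Put $\Lambda=\sum_l(x-w_l)^{-1}$. Since $1-y_l=(x-x_-)/(x-w_l)$, we have
\[
\gamma\,\frac{F(x)}{F(x_-)}=e^{(x-x_-)\Lambda}.
\]
This proves (i), because $\Lambda\ge0$ in that case.

In (ii), each ratio $(x_+-w_l)/(x-w_l)=1+(x_+-x)/(x-w_l)$ is positive. Hence $F(x_+)/F(x)\le e^{(x_+-x)\Lambda}$. The left-hand side of the claimed inequality is therefore at least
\[
te^{-(x_+-x)\Lambda}+(1-t)e^{(x-x_-)\Lambda}.
\]
This is at least $1$ by convexity of the exponential, since $t(x_+-x)=(1-t)(x-x_-)$.

For (iii), use $ye^{1-y}\le1$ for $y\ge0$, together with $e^{5/4}/4<1$ and $e/9<1/2$. \qed

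\end{document}
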